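\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{prb}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{re}[thm]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Isom}{\operatorname{Isom}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\CH}{\operatorname{CH}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\Or}{\mathrm{O}}
\newcommand{\liea}[1]{\mathfrak{#1}}
\newcommand{\tw}{\widetilde}

\begin{document}

\title{Euclidean distance degrees\\ and the torsion index}
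\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The closest matrix in a compact group is equivariant for left and right
multiplication. We ask how much of the Euclidean distance degree is forced
by this symmetry alone. For every simple group other than the half-spin
groups, the answer is exactly the square of Grothendieck's torsion index.
Thus the Euclidean distance degree of $\SO_{2\ell+1}$ in any faithful
representation is a multiple of $4^\ell$, and that of $E_8$ is a multiple
of $2880^2$. The proof shows that making two generic torsors isomorphic is
as expensive as trivialising both.
\end{abstract}

\maketitle

\section{Rounding to a compact matrix group}
\label{sec:rounding}

Let $G$ be a compact Lie group, acting faithfully and orthogonally on a
real inner product space $V$. We regard $G$ and its Lie algebra $\liea{g}$
as subsets of $\End(V)$, which carries the inner product
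$\operatorname{tr}(a^tb)$. The complex critical points on $G$ of the
squared distance to a matrix $u$ are the solutions of
\begin{equation} \label{eq:crit}
x^{-1}u \in \liea{g}_\CC^\perp, \qquad x \in G_\CC.
\end{equation}
Their number, for general $u$, is the \emph{Euclidean distance degree} (ED
degree) \cite{DHOST} of $G$ on $V$. Baaijens and Draisma \cite{BD} began
the study of these numbers. In the standard representations they find $2^n$
for $\Or_n$ and $2^{n-1}$ for $\SO_n$. For $\SO_3$ in its irreducible
representations of dimensions $3,5,7,9$ they compute
\[ 4,\quad 40,\quad 156,\quad 400. \]

All of these are multiples of the first. We will see that the reason has
little to do with distances: all that matters is that \eqref{eq:crit} is
preserved by the action
\[ (g,h)\cdot(u,x):=(guh^{-1},gxh^{-1}) \]
of $G_\CC \times G_\CC$. Define a \emph{rounding} to be a closed subvariety
of $\End(V_\CC) \times G_\CC$ that is stable under this action and whose
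fibre over a general $u$ is finite and non-empty. The cardinality of that
fibre is the \emph{degree} of the rounding. So \eqref{eq:crit} defines a
rounding whose degree is the ED degree. Any other semi-algebraic,
equivariant rule for replacing a matrix by an element of $G$ also yields a
rounding, namely, the Zariski closure of its graph.

\begin{prb} \label{prb:main}
Given the abstract group $G$, determine the greatest common divisor
$\delta(G)$ of the degrees of all roundings, in all faithful
representations.
\end{prb}

Our answer involves a classical invariant. Let $G$ be connected and let $B$
be a Borel subgroup of $G_\CC$. Each character of $B$ defines a line bundle
on $G_\CC/B$. The \emph{torsion index} $t(G)=t(G_\CC)$ is the greatest
common divisor of all top intersection numbers of these line bundles
\cite{Gro}.

\begin{thm} \label{thm:main}
For every compact connected group $G$ we have
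$t(G) \mid \delta(G) \mid t(G)^2$. If $G$ is a direct product of a torus
and simple groups, none of which is a half-spin group, then
\[ \delta(G)=t(G)^2. \]
In particular, $t(G)^2$ then divides the ED degree of $G$ in every faithful
representation.
\end{thm}

Here a simple group is a connected group with a simple Lie algebra, and the
half-spin groups are the images of $\Spin_{4j}$, $j \geq 3$, in a half-spin
representation. The spin groups themselves are allowed. Known values of the
torsion index (see \cite{TotE8,TotSpin} and the references there) give the
following table, in which $E_6$ and $E_7$ are simply connected.

\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|c}
$G$ & $\SO_{2\ell+1},\ \SO_{2\ell+2}$ & $\mathrm{PU}_n$ & $G_2$ & $F_4$ &
$E_6$ & $E_7$ & $E_8$\\
\hline
$t(G)$ & $2^\ell$ & $n$ & $2$ & $6$ & $6$ & $12$ & $2880$\\
\hline
$\delta(G)$ & $4^\ell$ & $n^2$ & $4$ & $36$ & $36$ & $144$ & $8294400$
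\end{tabular}
\end{center}

For $\SO_{2\ell+1}$ the value $4^\ell$ is the ED degree in the standard
representation. Hence the polar decomposition has the least degree of all
roundings to this group, and its degree divides all others.

Symmetry has been used before to compute ED degrees, by restricting to a
linear slice \cite{DLOT,BikD}. Kiritchenko \cite{Kir} computes the closely
related Euler characteristics of hyperplane sections of reductive groups as
integrals over weight polytopes, and Duff \cite{Duff} measures nearest
point problems by their Galois groups. These results concern one embedding
at a time. The closest predecessor of our theorem is Grothendieck's
interpretation of $t(G)$ as the cost of trivialising a generic torsor
\cite{Gro}. It readily gives the first statement of
Theorem~\ref{thm:main}. The work lies in finding the second factor $t(G)$,
for which we extend Grothendieck's theorem to pairs of torsors
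(Theorem~\ref{thm:torsors}). This extension appears to be new.

In Section~\ref{sec:torsors} we translate Problem~\ref{prb:main} into a
question about closed points on twisted forms of $G_\CC$. In
Section~\ref{sec:boundary} we move such points, one orbit at a time, to the
closed orbit of a compactification. This requires that Levi subgroups have
sufficiently small modules, which we verify in Section~\ref{sec:small} for
all our simple groups except $\Spin_n$ with $n \geq 15$. Those are treated
in Section~\ref{sec:spin}.

\section{Roundings and torsors}
\label{sec:torsors}

From now on we need only the complex group, and we write $G$ for it. All
fields contain $\CC$. The \emph{index} $\ind X$ of a variety $X$ over a
field $k$ is the greatest common divisor of the degrees of its closed
points. It does not change under purely transcendental extensions of $k$.
If $X$ is smooth, then it also does not change when $X$ is replaced by a
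dense open subset \cite{GLL}.

Let $E,F$ be $G$-torsors over $k$. Any quasi-projective
$G \times G$-variety $X$ has a twisted form
$X(E,F):=(E \times F \times X)/(G \times G)$ over $k$. For $X=G$ this is
the variety $\Isom(E,F)$, which has a point over an extension of $k$
precisely when $E$ and $F$ become isomorphic there.

We apply a standard twisting argument (see, e.g., \cite{DR}) to a rounding
$Y$ of degree $N$. The map $Y \to \End(V_\CC)$ is finite \'etale of degree
$N$ over a $G \times G$-stable dense open subset. By Hilbert's Theorem 90,
the twisted form of $\End(V_\CC)$ is a vector space over $k$. So the
twisted open subset has a $k$-point. The fibre of $Y(E,F)$ over that point
is a finite subscheme of degree $N$ of $\Isom(E,F)$.

Conversely, after replacing $V$ by $V \oplus \RR^n$ with $n=\dim V$, the
action of $G \times G$ on the space of matrices is generically free,
because it is so on the summand $\Hom(\CC^n,V_\CC) \oplus
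\Hom(V_\CC,\CC^n)$. A dense open set of matrices is then a
$G \times G$-torsor over some variety; let $E \times F$ be its generic
fibre. A closed point of degree $N$ on $\Isom(E,F)$ spreads out to a
rounding of degree $N$. We have obtained the following description of
$\delta(G)$.

\begin{prop} \label{prop:twist}
For all $G$-torsors $E,F$ over all fields, $\ind \Isom(E,F)$ divides
$\delta(G)$, and equality holds for some pair.
\end{prop}

So far $G$ need not be connected. For the full orthogonal group a valuation
argument, in the spirit of \cite{RY}, now suffices.

\begin{ex}
Torsors under $\Or_n$ are non-degenerate quadratic forms. Over the field
$k$ of iterated Laurent series in $a_1,\ldots,a_n,b_1,\ldots,b_n$, with
value group $\Gamma=\ZZ^{2n}$, take the forms $\sum a_ix_i^2$ and
$\sum b_ix_i^2$. The value group $\Gamma'$ of a finite extension $k'$
contains $\Gamma$ with index $[k':k]$. If the forms are isometric over
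$k'$, then by Springer's theorem \cite[Chapter VI]{Lam} the classes in
$\Gamma'/2\Gamma'$ of the $2n$ variables can be grouped into equal pairs.
So the kernel of $\Gamma/2\Gamma \to \Gamma'/2\Gamma'$ has dimension at
least $n$. So does the cokernel, and hence $2^n$ divides $[k':k]$. As the
standard representation has ED degree $2^n$, we find $\delta(\Or_n)=2^n$.
\end{ex}

\subsection*{Generic torsors}

Let $G$ be connected and reductive. Choose a representation $W$ of $G$ with
a dense open subset $W^0$ that is a $G$-torsor over a variety $W^0/G$. For
a field $k$, the generic fibre $F$ of $W^0_k \to (W^0/G)_k$ is a torsor
over $K:=k(W^0/G)$, called a \emph{generic torsor}. By the no-name lemma,
two choices of $W$ give torsors that agree after purely transcendental
extensions, so the indices below do not depend on $W$. Grothendieck's
theorem says that the index of every $G$-torsor divides $t(G)$, with
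equality for a generic torsor; see \cite{Gro} and
\cite[Section 1]{TotSpin}. We will prove the following.

\begin{thm} \label{thm:torsors}
Let $G$ be a direct product of a torus and simple groups, none of which is
a half-spin group. Let $E$ be any $G$-torsor over $k$, and let $F$ be a
generic torsor over $K=k(W^0/G)$. Then
\[ \ind \Isom(E_K,F)=t(G) \cdot \ind E. \]
More generally, for every smooth, irreducible, quasi-projective $k$-variety
$S$,
\begin{equation} \label{eq:index}
\ind \bigl(S_K \times \Isom(E_K,F)\bigr)=t(G) \cdot \ind(S \times E).
\end{equation}
\end{thm}

This implies Theorem~\ref{thm:main}, as follows. One way to make two
torsors isomorphic is to trivialise first one and then the other. So
Grothendieck's theorem and Proposition~\ref{prop:twist} give
$\delta(G) \mid t(G)^2$. Taking $E$ trivial and $F$ generic gives
$t(G) \mid \delta(G)$. Taking $E$ itself generic in
Theorem~\ref{thm:torsors} gives $t(G)^2 \mid \delta(G)$.

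We begin the proof of Theorem~\ref{thm:torsors} with some reductions. For a
torus, all torsors are trivial and both sides of \eqref{eq:index} equal
$\ind S$. Suppose that \eqref{eq:index} holds for $G_1$ and $G_2$, and use
$W=W_1 \oplus W_2$ for their product. Omitting extensions of scalars from
the notation, we have
\begin{align*}
\ind\bigl(S \times \Isom(E_1,F_1) \times \Isom(E_2,F_2)\bigr)
&=t(G_2) \ind\bigl(S \times E_2 \times \Isom(E_1,F_1)\bigr)\\
&=t(G_1)t(G_2) \ind(S \times E_1 \times E_2).
\end{align*}
Since $t(G_1 \times G_2)=t(G_1)t(G_2)$, we may assume that $G$ is simple.
By resolution of singularities we may also assume that $S$ is projective.

Fix $S,E,F$ for the rest of the proof, and set
\[ D:=t(G) \cdot \ind(S \times E), \qquad \tw{X}:=S_K \times X(E_K,F). \]
Call a $G \times G$-variety $X$ \emph{good} if $D$ divides the degree of
every closed point of $\tw{X}$. Grothendieck's theorem, applied to $F$ over
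the fields where $S \times E$ has a point, shows that $\ind \tw{G}$ divides
$D$. It remains to prove that $G$ is good.

\section{Moving points to the boundary}
\label{sec:boundary}

Let $P,P'$ be opposite parabolic subgroups of $G$, with unipotent radicals
$U,U'$ and Levi subgroup $L=P \cap P'$. Let $Z$ be a closed subgroup of the
centre of $L$, and put
\begin{equation} \label{eq:orbit}
H:=(U \times U') \rtimes \{(l,lz) \mid l \in L,\ z \in Z\}, \qquad
O:=(G \times G)/H.
\end{equation}
Then $O$ maps onto $G/P \times G/P'$ with fibre $L/Z$. A character $\chi$
of $Z$ gives a character $(l,lz) \mapsto \chi(z)$ of $H$, and hence a line
bundle on $\tw{O}$. We write $h_\chi$ for its first Chern class.

\begin{lm} \label{lm:chow}
The Chow ring of $\tw{O}$ is generated by the $h_\chi$ and the classes
pulled back from the $k$-variety $S \times E/P$.
\end{lm}

\begin{proof}
We adapt the usual argument for generic flag varieties (compare \cite{KM}),
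using equivariant Chow rings \cite{EG}. The variety $\tw{O}$ is the generic
fibre of $(S \times E \times W^0)/H \to W^0/G$, where $H$ acts on $E$
through the first copy of $G$ and on $W$ through the second. Homotopy
invariance and localisation give surjections
\[ \CH_H^*(S \times E)=\CH_H^*(S \times E \times W) \to
\CH_H^*(S \times E \times W^0) \to \CH^*(\tw{O}). \]
The ring on the left does not change if we replace $H$ by its reductive
part $L \times Z$. Here $L$ acts freely on $S \times E$ and the
diagonalisable group $Z$ acts trivially. So that ring is generated by the
Chern classes of characters of $Z$ together with
$\CH^*_L(S \times E)=\CH^*_P(S \times E)=\CH^*(S \times E/P)$.
\end{proof}

For example, let $P,P'$ be Borel subgroups $B,B'$ and let $Z=L$, so that
$O=G/B \times G/B'$. By the lemma, every zero-cycle on $\tw{O}$ is
rationally equivalent to a sum of products $\beta \times f$. Here $\beta$
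is a zero-cycle on $S \times E/B$, and $f$ is a top intersection of line
bundles on $F/B'$ coming from characters of $B'$. The degree of $f$ is a
multiple of $t(G)$. Since $B$-torsors over fields are trivial, the degree
of $\beta$ is a multiple of $\ind(S \times E)$. Hence
\emph{$G/B \times G/B'$ is good}.

\subsection*{Small Levi subgroups}

For a prime $p$, write $N_p$ for the largest power of $p$ dividing $N$. Let
$Z$ be the identity component of the centre of $L$. We call $L$
\emph{small} if there are $L$-modules $M_1,\ldots,M_s$, on which $Z$ acts
by characters $\chi_1,\ldots,\chi_s$ that generate its character group,
such that
\begin{equation} \label{eq:small}
\sum_{j=1}^s \bigl((\dim M_j)_p-1\bigr) < \dim L/Z
\quad \text{for all primes } p.
\end{equation}

\begin{lm} \label{lm:vanish}
If $L$ is small and $Z$ is its connected centre, then $\CH_0(\tw{O})=0$.
\end{lm}

\begin{proof}
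Let $\pi$ be the projection from $\tw{O}$ to
$Q:=(S \times E/P)_K \times F/P'$. Regarded as a module for $P$ and for
$P'$, the space $M_j$ defines two vector bundles $\mathcal{M}_j$ and
$\mathcal{M}_j'$ on $Q$. By \eqref{eq:orbit}, $\pi^*\mathcal{M}_j'$ is the
tensor product of $\pi^*\mathcal{M}_j$ with the line bundle of $\chi_j$.
Fix $p$ and put $e_j:=(\dim M_j)_p$. Comparing $e_j$-th Chern classes, we
find
\[ \binom{\dim M_j}{e_j}\, h_{\chi_j}^{e_j} \in
\sum_{a<e_j} \pi^*\CH^*(Q) \cdot h_{\chi_j}^a. \]
The binomial coefficient is prime to $p$. So by Lemma~\ref{lm:chow}, the
Chow ring of $\tw{O}$ localised at $p$ is spanned by classes
$\pi^*\beta \cdot \prod_j h_{\chi_j}^{a_j}$ with $a_j<e_j$. By
\eqref{eq:small}, these have codimension less than
$\dim Q+\dim L/Z=\dim \tw{O}$. Thus $\CH_0(\tw{O})$ vanishes at every
prime.
\end{proof}

\subsection*{A compactification}

Let $X$ be the normalisation, in the function field of $G$, of the
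wonderful compactification \cite{DP} of the adjoint group of $G$. This is
the projective toroidal embedding of $G$ whose fan consists of the faces of
a Weyl chamber; see \cite[Sections 6.1 and 6.2]{BK}. Its
$G \times G$-orbits $O_I$ correspond to the subsets $I$ of the set $\Delta$
of simple roots, and the closure of $O_I$ is the union of the $O_J$ with
$J \subseteq I$. The orbit $O_I$ has the form \eqref{eq:orbit}, where
$L=L_I$ is the Levi subgroup with simple roots $I$, and where $Z$ is the
torus generated by the cocharacters in the corresponding face, that is, the
connected centre of $L_I$. In particular, $O_\Delta=G$ and
$O_\emptyset=G/B \times G/B'$. We do not need $X$ to be smooth.

Suppose that $L_I$ is small. By Lemma~\ref{lm:vanish} and the localisation
sequence, a closed point of $\tw{O}_I$ is rationally equivalent, on the
closure of $\tw{O}_I$, to a zero-cycle supported on the $\tw{O}_J$ with
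$J \subsetneq I$. That closure is projective, so the two cycles have the
same degree. As $O_\emptyset$ is good, induction yields the following
criterion.

\begin{prop} \label{prop:good}
If $L_J$ is small for all non-empty $J \subseteq I$, then $O_I$ is good.
\end{prop}

\section{Groups with small Levi subgroups}
\label{sec:small}

In this section $L$ is a Levi subgroup of $G$ that is not a torus, $Z$ is
its connected centre, and $L'$ is its derived group. Except in type $A$, we
will verify \eqref{eq:small} with the dimensions themselves in place of
their $p$-parts. One-dimensional modules contribute nothing to the sum, so
we may use them freely.

\subsection*{Simply connected groups}

Suppose that $L'$ is simply connected and has no factor $\Spin_m$ with
$m \geq 15$. For each simple factor of $L'$, take one or two modules whose
sum is faithful on the centre of that factor, with the following
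dimensions.

\begin{center}
\begin{tabular}{c|c|c|c|c|c}
factor & $\SL_n$ & $\Sp_{2n}$ & $E_6$ & $E_7$ & $G_2,F_4,E_8$\\
\hline
modules & $n$ & $2n$ & $27$ & $56$ & none\\
\hline
dimension of factor & $n^2-1$ & $2n^2+n$ & $78$ & $133$ & positive
\end{tabular}

\medskip

\begin{tabular}{c|c|c|c|c|c|c|c|c}
$m$ & $7$ & $8$ & $9$ & $10$ & $11$ & $12$ & $13$ & $14$\\
\hline
modules for $\Spin_m$ & $8$ & $8,8$ & $16$ & $16$ & $32$ & $32,32$ & $64$ &
$64$\\
\hline
$\dim \Spin_m$ & $21$ & $28$ & $36$ & $45$ & $55$ & $66$ & $78$ & $91$
\end{tabular}
\end{center}

In each column the sum of the numbers $\dim M-1$ is less than the dimension
of the factor. On each of these modules the finite group $Z \cap L'$ acts
by a character. Extending that character to $Z$ extends the module to
$L=ZL'$. The characters so obtained generate the character group of $Z$
modulo those trivial on $Z \cap L'$, and the latter come from
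one-dimensional $L$-modules. Hence $L$ is small.

This applies whenever $G$ is simply connected and is not $\Spin_n$ with
$n \geq 15$.

\subsection*{Special orthogonal groups}

For $G=\SO_n$ we have
$L=\GL_{n_1} \times \cdots \times \GL_{n_s} \times \SO_m$ with $m \neq 2$.
The standard modules of the factors $\GL_{n_i}$ show that $L$ is small.

\subsection*{Quotients of special linear groups}

Let $G=\SL_n/\mu_d$. Then $L$ comes from the block diagonal matrices on a
direct sum $V_1 \oplus \cdots \oplus V_s$, whose dimensions
$n_1 \geq \cdots \geq n_s$ are not all $1$. Write $d=en_s+j$ with
$0 \leq j<n_s$, and take the $L$-modules
\[ V_i \otimes V_{i+1}^* \quad (i<s) \qquad \text{and} \qquad
\textstyle\bigwedge^j V_s \otimes (\det V_s)^{e}. \]
The character lattice of a maximal torus of $G$ is generated by the roots
and any one weight of degree $d$. So the characters of $Z$ on these modules
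generate its character group. Every prime power dividing $\binom{n_s}{j}$
is at most $n_s$. Hence the sum in \eqref{eq:small} is at most
\[ \sum_{i<s}(n_in_{i+1}-1)+(n_s-1)<\sum_{i \leq s}(n_i^2-1)=\dim L/Z. \]

\subsection*{Adjoint groups}

It remains to consider the adjoint groups of types $C$, $D$, $E_6$ and
$E_7$. Let $L=L_I$. The roots $\alpha \in \Delta \setminus I$ restrict to a
basis of the character group of $Z$. Let $M_\alpha$ be the corresponding
$Z$-weight space in the Lie algebra of $G$. Then
\[ \sum_\alpha (\dim M_\alpha-1)=\dim U/[U,U]-\dim Z. \]
Now $\dim U/[U,U] \leq \dim L$ for every parabolic subgroup, and those for
which equality holds are the \emph{distinguished} parabolic subgroups of
Bala and Carter \cite[Sections 5.8 and 5.9]{Car}. So we may assume that $P$
is distinguished.

In types $C$ and $D$, the group $L$ is the quotient by $\pm 1$ of a product
of general linear groups and at most one semisimple symplectic or
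orthogonal group. As distinguished nilpotent elements have Jordan blocks of
distinct sizes, one of the factors is $\GL_1$. Let $\epsilon$ be its
standard character, and take the standard modules of all factors, each
tensored with $\epsilon$. These descend to $L$, their weights generate the
root lattice, and they satisfy \eqref{eq:small}.

In types $E_6$ and $E_7$, the lists in \cite[Section 5.9]{Car} show that
$I$ omits $\alpha_1$ and $\alpha_7$, respectively, in Bourbaki's numbering.
The corresponding fundamental weight is trivial on $L'$ and generates the
weight lattice modulo the root lattice. So the root lattice of $G$ maps
onto the weight lattice of $L'$. Hence $L'$ is simply connected, and our
first argument applies.

Every simple group is simply connected, adjoint, special orthogonal, a
quotient of $\SL_n$, or half-spin. By Proposition~\ref{prop:good}, we have
therefore proved Theorem~\ref{thm:torsors} except for $\Spin_n$ with
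$n \geq 15$.

\section{The spin groups}
\label{sec:spin}

Let $G=\Spin_n$ with $n \geq 15$. The spin modules are now too large for
Lemma~\ref{lm:vanish}, so we will estimate the degrees of the zero-cycles
that it fails to move. We use the following theorem of Totaro
\cite[Theorem 0.1]{TotSpin}. Put
\[ \ell_n:=\left\lfloor \frac{n-1}{2} \right\rfloor, \qquad
\lambda_n:=\left\lfloor \log_2\left(\binom{\ell_n+1}{2}+1\right)
\right\rfloor. \]
Then $t(\Spin_n)=2^{\ell_n-\sigma_n}$, where $\sigma_n$ is $\lambda_n$ or
$\lambda_n-1$, and the second case does not occur for $\ell_n<8$. In
particular,
\begin{equation} \label{eq:sigma}
\sigma_n \geq \lambda_n-1, \qquad \text{and} \qquad
\sigma_m \geq 4 \text{ for all } m \geq 15.
\end{equation}

\subsection*{A smooth compactification}

Let $q$ be the quadratic form on $\CC^n$, and let $q_E,q_F$ be its twists
by $E$ and $F$. Fix $r \geq 0$ with $m:=n-2r \geq 13$. Consider the triples
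$(A_\bullet,A'_\bullet,\Lambda)$ in which $A_1 \subset \cdots \subset A_r$
and $A'_1 \subset \cdots \subset A'_r$ are flags of isotropic subspaces of
$\CC^n$ of dimensions $1,\ldots,r$, and $\Lambda$ is an $n$-dimensional
isotropic subspace for $q \oplus (-q)$ that contains $A_r \oplus A'_r$.
They form a smooth projective variety with two components, one for each
family of subspaces $\Lambda$.

Choose two opposite flags, let $V_0$ be the orthogonal complement of
$A_r+A_r'$ in $\CC^n$, and let $\Lambda$ be spanned by $A_r \oplus A'_r$
and the diagonal of $V_0$. Let $X_r$ be the component containing this
triple. Let $\Omega_r \subseteq X_r$ be the open subset where
$\Lambda \cap (\CC^n \oplus 0)=A_r$, that is, where $\Lambda$ induces an
isometry between $A_r^\perp/A_r$ and $A_r'^\perp/A'_r$. This is a single
$G \times G$-orbit of the form \eqref{eq:orbit}. Here $P,P'$ are the
stabilisers of the two flags, $L$ has derived group $\Spin_m$, and $Z$ is
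the kernel of $L \to \SO(V_0)$. So $Z$ is a double cover of the torus
$(\CC^*)^r \subseteq \SO_n$, and for $r \geq 1$ it is the connected centre
of $L$.

We prove that $\Omega_r$ is good, by descending induction on $r$. Since $G$
maps equivariantly to $\Omega_0=\SO_n$, this will show that $G$ is good. If
$m$ is $13$ or $14$, then $r \geq 1$ and $\Omega_r$ is one of the orbits
$O_I$. It is good by Proposition~\ref{prop:good} and the first argument of
Section~\ref{sec:small}. So assume that $m \geq 15$ and that $\Omega_{r+1}$
is good.

Over the residue field of a closed point of
$\tw{X}_r \setminus \tw{\Omega}_r$, the form $q_E \oplus (-q_F)$ is
hyperbolic and $q_E$ has an isotropic subspace of dimension $r+1$. Hence
$q_E \cong q_F$ over this field. By Witt cancellation, $\tw{\Omega}_{r+1}$
has a point there, too; we can reach the required component by composing an
isometry with a reflection. Thus $X_r \setminus \Omega_r$ is good.

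Let $y_i$ be the first Chern class of $A'_i/A'_{i-1}$ on $\tw{X}_r$. The
subspace $\Lambda$ defines a map from $X_r$ to the spinor variety of
$\Spin_{2n}$. The ample generator of the Picard group of that variety is
$G \times G$-equivariant, and so defines a class $h$ on $\tw{X}_r$. The
non-trivial element in the kernel of $Z \to (\CC^*)^r$ acts on this line
bundle by $-1$. Hence the characters of $Z$ belonging to
$y_1,\ldots,y_r,h$ generate its character group. By Lemma~\ref{lm:chow} and
localisation, $\CH_0(\tw{X}_r)$ is spanned by closed points outside
$\tw{\Omega}_r$ and by classes
\[ \gamma=\beta \cdot y_1^{b_1} \cdots y_r^{b_r} \cdot h^a, \qquad
\beta \in \CH^*(S \times E/P). \]
It suffices to show that $D$ divides $\deg \gamma$. We may assume that $a$
is at most the dimension $\binom{n}{2}$ of the spinor variety.

\subsection*{Counting factors of two}

Let $s$ be the number of ones in the binary expansion of $a$. Since
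$\binom{n}{2} \leq (\ell_n+1)(2\ell_n+1) \leq 8\binom{\ell_n+1}{2}$, the
inequalities \eqref{eq:sigma} give
\begin{equation} \label{eq:s}
s \leq \lfloor \log_2(a+1) \rfloor \leq \lambda_n+3 \leq
\sigma_n+\sigma_m.
\end{equation}

We first remove $h$, by an idea from \cite{TotSpin}. In the torsion-free
Chow ring of the complex spinor variety, let $C$ be the set of integer
polynomials without constant term in the Chern classes $c_i$ of $\Lambda$.
The relation $c(\Lambda)c(\Lambda^*)=1$ shows that $c_i^2 \in 2C$, and
hence that the square of every element of $C$ lies in $2C$. Starting from
$2h=-c_1$, we obtain $2h^{2^i} \in C$ for all $i$. So $2^sh^a$ is an
integer polynomial in the $c_i$. Degrees can be computed over an algebraic
closure of $K$, and therefore
\[ 2^s \deg \gamma=\deg(\beta f) \]
for some integer polynomial $f$ in the $y_i$ and the $c_i$.

Next we enlarge $\tw{X}_r$, by allowing both families of subspaces
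$\Lambda$ and by adding a complete flag in $\Lambda/(A_r \oplus A'_r)$. The
first change doubles $\deg(\beta f)$: over the algebraic closure, a
reflection for $q_F$ swaps the two components and preserves $\beta$ and
$f$. The second change preserves the degree, provided that we multiply $f$
by a monomial in the Chern classes of the dual line bundles of the new flag
that pushes forward to $1$.

The enlarged variety is a tower of $r+m$ quadric bundles over
$(S \times E/P)_K$. Indeed, we choose one isotropic line at a time, $r$
times for $A'_\bullet$ and then $m$ times for the new flag; the last
quadric consists of two points. Each quadric bundle is the zero scheme of a
section of $\mathcal{O}(2)$ on the projectivisation of a vector bundle. The
Chern classes of that vector bundle are integer polynomials in those of the
lines chosen earlier and of the $A_i/A_{i-1}$. So at each step a power of
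the hyperplane class pushes forward to twice a Segre class, which is again
such a polynomial. After $r+m$ steps we arrive at $2^{r+m}$ times a
zero-cycle on $S \times E/P$. Consequently,
\begin{equation} \label{eq:tower}
2^{r+m-1} \ind(S \times E/P) \quad \text{divides} \quad 2^s \deg \gamma.
\end{equation}

Finally, over the residue field of a closed point of $S \times E/P$, the
torsor $E$ reduces to $L$. It then reduces to $\Spin_m$, because
$L/\Spin_m$ is a split torus. By Grothendieck's theorem,
$\ind(S \times E)$ divides $t(\Spin_m) \ind(S \times E/P)$, and so
\[ D \quad \text{divides} \quad
2^{\ell_n+\ell_m-\sigma_n-\sigma_m} \ind(S \times E/P). \]
We have $\ell_n+\ell_m \leq (n+m)/2-1=r+m-1$, so by \eqref{eq:s} the
exponent is at most $r+m-1-s$. Now \eqref{eq:tower} shows that $D$ divides
$\deg \gamma$. This completes the induction, and with it the proofs of
Theorems~\ref{thm:torsors} and~\ref{thm:main}.

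\begin{re}
Theorem~\ref{thm:torsors} can be read as a formula for the index of a
generic torsor under the twisted group $\operatorname{Aut}(E)$: it is
$t(G)$ times the index of the variety of Borel subgroups of that group.
This formula fails for general inner forms of $G$. For example, let $q$ be
the quadratic form of a generic $\SO_7$-torsor. For $\Spin(q)$ the formula
would predict $2 \cdot 8=16$. But if $q'$ is the form attached to a
$\Spin(q)$-torsor, then $q \oplus (-q')$ comes from a $\Spin_{14}$-torsor,
and $t(\Spin_{14})=4$. Once $q \cong q'$, an extension of degree at most
two trivialises the torsor. So its index divides $8$.
\end{re}

Our argument does not cover half-spin groups or general central products,
and for these Theorem~\ref{thm:main} leaves a gap between $t(G)$ and
$t(G)^2$. Also, the ED degrees of a group can share more factors than
$\delta(G)$ accounts for: the circle has $\delta=1$, while all its ED
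degrees are even.

\begin{prb}
Is $\delta(G)=t(G)^2$ for every compact connected group $G$? For which
groups, besides $\Or_n$ and $\SO_{2\ell+1}$, is $\delta(G)$ already the
greatest common divisor of the ED degrees?
\end{prb}

\begin{thebibliography}{DHOST16}

\bibitem[BD15]{BD}
J.A. Baaijens and J. Draisma.
\newblock Euclidean distance degrees of real algebraic groups.
\newblock {\em Linear Algebra Appl.}, 467:174--187, 2015. arXiv:1405.0422.

\bibitem[BD18]{BikD}
A. Bik and J. Draisma.
\newblock A note on ED degrees of group-stable subvarieties in polar
representations.
\newblock {\em Israel J. Math.}, 228:353--377, 2018.

\bibitem[BK05]{BK}
M. Brion and S. Kumar.
\newblock {\em Frobenius Splitting Methods in Geometry and Representation
Theory}.
\newblock Birkh\"auser, 2005.

\bibitem[Car85]{Car}
R.W. Carter.
\newblock {\em Finite Groups of Lie Type: Conjugacy Classes and Complex
Characters}.
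\newblock Wiley, 1985.

\bibitem[DHOST16]{DHOST}
J. Draisma, E. Horobe\c{t}, G. Ottaviani, B. Sturmfels, and R.R. Thomas.
\newblock The Euclidean distance degree of an algebraic variety.
\newblock {\em Found. Comput. Math.}, 16:99--149, 2016.

\bibitem[DLOT17]{DLOT}
D. Drusvyatskiy, H.-L. Lee, G. Ottaviani, and R.R. Thomas.
\newblock The Euclidean distance degree of orthogonally invariant matrix
varieties.
\newblock {\em Israel J. Math.}, 221:291--316, 2017.

\bibitem[DP83]{DP}
C. De Concini and C. Procesi.
\newblock Complete symmetric varieties.
\newblock In {\em Invariant Theory}, volume 996 of {\em Lecture Notes in
Math.}, pages 1--44. Springer, 1983.

\bibitem[DR15]{DR}
A. Duncan and Z. Reichstein.
\newblock Versality of algebraic group actions and rational points on
twisted varieties.
\newblock {\em J. Algebraic Geom.}, 24:499--530, 2015.

\bibitem[Duf25]{Duff}
T. Duff.
\newblock A Galois-theoretic complexity measure for solving systems of
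algebraic equations.
\newblock Preprint, arXiv:2503.17884, 2025.

\bibitem[EG98]{EG}
D. Edidin and W. Graham.
\newblock Equivariant intersection theory.
\newblock {\em Invent. Math.}, 131:595--634, 1998.

\bibitem[GLL13]{GLL}
O. Gabber, Q. Liu, and D. Lorenzini.
\newblock The index of an algebraic variety.
\newblock {\em Invent. Math.}, 192:567--626, 2013.

\bibitem[Gro58]{Gro}
A. Grothendieck.
\newblock Torsion homologique et sections rationnelles.
\newblock In {\em Anneaux de Chow et applications}, S\'eminaire
C.~Chevalley, expos\'e 5, 1958.

\bibitem[Kir07]{Kir}
V. Kiritchenko.
\newblock On intersection indices of subvarieties in reductive groups.
\newblock {\em Mosc. Math. J.}, 7:489--505, 2007.

\bibitem[KM06]{KM}
N.A. Karpenko and A.S. Merkurjev.
\newblock Canonical $p$-dimension of algebraic groups.
\newblock {\em Adv. Math.}, 205:410--433, 2006.

\bibitem[Lam05]{Lam}
T.Y. Lam.
\newblock {\em Introduction to Quadratic Forms over Fields}.
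\newblock Amer. Math. Soc., 2005.

\bibitem[RY01]{RY}
Z. Reichstein and B. Youssin.
\newblock Splitting fields of $G$-varieties.
\newblock {\em Pacific J. Math.}, 200:207--249, 2001.

\bibitem[Tot05a]{TotE8}
B. Totaro.
\newblock The torsion index of $E_8$ and other groups.
\newblock {\em Duke Math. J.}, 129:219--248, 2005.

\bibitem[Tot05b]{TotSpin}
B. Totaro.
\newblock The torsion index of the spin groups.
\newblock {\em Duke Math. J.}, 129:249--290, 2005.

\end{thebibliography}

\end{document}
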